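\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{innerrestate}{Restatement of Theorem}
\newenvironment{restate}[1]{\renewcommand\theinnerrestate{#1}\innerrestate}{\endinnerrestate}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{problem}{Open Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prop}{\mathrm{prop}}
\newcommand{\usw}{\mathrm{usw}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\fast}{\mathsf{F}}
\newcommand{\slow}{\mathsf{S}}

\title{Online Class Matching with Optimal Proportionality\\ and the Best Compatible Welfare}
\author{Claude}
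\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online class matching, indivisible items arrive one at a time and are matched to agents who belong to known classes. Hajiaghayi, Jahan, Sharifi, Shin and Springer gave a non-wasteful randomized algorithm that approximates class envy-freeness (CEF), class proportionality (CPROP) and utilitarian social welfare (USW), each within a factor $1/2$.

We raise all three factors at once. Our algorithm is non-wasteful, $(1-1/e)$-CEF, $(1-1/e)$-CPROP and $\Gamma^*$-USW, where $\Gamma^*=0.5435\ldots$. No algorithm has a better CPROP factor, and we prove that no algorithm with this CPROP factor has a better USW factor. A polynomial-time version comes arbitrarily close to all three factors.

For two classes, we show that randomization can take CEF strictly beyond $1-1/e$, the best factor previously known even for divisible items. Finally, we lower the upper bound on CEF for non-wasteful randomized algorithms from $0.762$ to $0.722$.
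\end{abstract}

\section{Introduction}
A platform that hands out donations, rides or advertising slots must commit each resource before it sees the next one. Online bipartite matching is the basic model of this task. When only the number of matches counts, the \textsc{Ranking} algorithm of Karp, Vazirani and Vazirani~\cite{KVV} obtains a $1-1/e$ fraction of the optimum, and no algorithm does better.

Recipients often belong to communities with equal claims, and a large matching may leave a small community with almost nothing. Hosseini, Huang, Igarashi and Shah~\cite{HHIS} formalized this concern as \emph{class fairness}. A class should not much prefer the items of another class (CEF), and it should receive a good fraction of its proportional share (CPROP). The matching should also be maximal (non-wasteful) and large (USW).

For indivisible items, Hajiaghayi et al.~\cite{HJSSS} obtained the factor $\frac12$ for all three objectives with one non-wasteful algorithm. The known improvements of one factor give up another. The $0.593$-CPROP algorithm of~\cite{HHIS} has no known CEF guarantee. The algorithm of Borst and Springer~\cite{BS} guarantees more than $\frac12$-USW only when its CEF guarantee is below $\frac12$. This leaves the following question, whose welfare part was asked in~\cite{HJSSS}.

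\begin{problem}\label{prob}
Can a non-wasteful algorithm for indivisible items exceed $\frac12$ for CEF, CPROP and USW simultaneously, and by how much?
\end{problem}

\subsection{Our Results}
We answer Open Problem~\ref{prob} with a variant of \textsc{Ranking} in which each class has its own rank threshold. The thresholds rise so that all classes gain \emph{probability} of winning the item at the same rate. A class stops competing once its past gains certify that it has been treated fairly.

\begin{theorem}[Randomized algorithm; informal]\label{thm:main}
For any number of classes, there is a non-wasteful randomized algorithm for indivisible items that is $(1-\frac1e)$-CEF, $(1-\frac1e)$-CPROP and $\Gamma^*$-USW, where $\Gamma^*=0.5435\ldots$.
\end{theorem}

The formal statement covers every fairness level up to $1-1/e$. At the level $\frac12$ of~\cite{HJSSS}, it gives $0.5827$-USW.

The factor $1-1/e$ is optimal for CPROP, and one might expect the same for CEF. For two classes this is false, although the margin we prove is very small.

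\begin{theorem}[Beyond $1-1/e$; informal]\label{thm:two}
For two classes, some non-wasteful randomized algorithm is $\beta$-CEF for an absolute constant $\beta>1-\frac1e$.
\end{theorem}

We complement these algorithms with two impossibility results. The first tightens the bound $\frac{e^2-1}{e^2+1}\approx0.762$ of~\cite{HJSSS}. The second shows that the welfare factor in Theorem~\ref{thm:main} is exact.

\begin{theorem}[CEF upper bound; informal]\label{thm:cef}
No non-wasteful randomized algorithm is $0.722$-CEF.
\end{theorem}

\begin{theorem}[Price of fairness; informal]\label{thm:pof}
No $(1-\frac1e)$-CPROP randomized algorithm has a USW factor above $\Gamma^*$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & CEF & CPROP & USW\\
\midrule
\textsc{Equal-Filling-OCS}~\cite{HHIS} & -- & $0.593$ & $1/2$\\
\textsc{Random}~\cite{HJSSS} & $1/2$ & $1/2$ & $1/2$\\
\textsc{Hybrid Ranking}~\cite{BS}, $\gamma\in[0,1]$ & $\gamma/2$ & -- & $1-e^{\gamma-1}/(1+\gamma)$\\
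Theorem~\ref{thm:main}, fairness level $1/2$ & $1/2$ & $1/2$ & $0.5827$\\
Theorem~\ref{thm:main}, fairness level $1-1/e$ & $1-1/e$ & $1-1/e$ & $\Gamma^*=0.5435\ldots$\\
\midrule
Upper bounds & $0.722$ & $1-1/e$~\cite{KVV} & $\Gamma^*$ at optimal CPROP\\
\bottomrule
\end{tabular}
\caption{Randomized matching of indivisible items. The factors in an algorithm's row hold together.}
\end{table}

\subsection{Related Work}
\paragraph{Online Matching.}
We use the monotonicity of \textsc{Ranking} under deletion of an agent and the upper-triangular instance, both from~\cite{KVV}. Our welfare proof follows the randomized primal-dual method of Devanur, Jain and Kleinberg~\cite{DJK}. Setting an online algorithm's parameters by simulating its own past is also a known device; see, for example,~\cite{DSSX}.

\paragraph{Fair Division.}
Envy between classes whose values are given by matchings was studied offline by Benabbou et al.~\cite{BCEZ}. Letting claimants consume probability at equal speeds is the idea behind the probabilistic serial rule of Bogomolnaia and Moulin~\cite{BM}. Here the classes consume the probability space of the ranks.

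\paragraph{Fair Online Matching.}
For divisible items, \textsc{Equal-Filling}~\cite{HHIS} is $(1-1/e)$-CEF, $(1-1/e)$-CPROP and $\frac12$-USW. Its analysis builds a vertex cover at each water level and averages these covers with exponential weights. We adapt that argument to ranks. From Borst and Springer~\cite{BS} we take the plan of a fair phase below a threshold followed by an efficient phase. Their threshold is fixed, and their indivisible algorithm picks a uniformly random eligible class. We replace these two choices by a stopping rule that depends on the history and by calibrated class selection.

\paragraph{Price of Fairness.}
For non-wasteful $\alpha$-CEF algorithms, the welfare upper bounds $1/(1+\alpha)$ and $1-e^{\alpha-1}/(1+\alpha)$ are stated in~\cite{HJSSS} and~\cite{BS}, respectively. At $\alpha=1-1/e$ they are about $0.613$ and $0.576$. Theorem~\ref{thm:pof} assumes CPROP instead. It borrows the single large class of~\cite{HJSSS} and the triangular second phase of~\cite{BS}.

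\section{Model}\label{sec:model}
There is a set $N$ of $n$ agents, partitioned into nonempty classes $N_1,\dots,N_k$, and a set $M=[m]$ of items. Item $t$ is liked by the agents in $N(t)\subseteq N$, and $N_i(t)=N(t)\cap N_i$. We write $\alpha^*=1-1/e$.

\paragraph{Matching.}
A matching $X$ assigns items to distinct agents who like them. An unmatched agent is \emph{free}. We identify the set $Y_i(X)$ of items assigned to class $i$ with its incidence vector.

\paragraph{Class Valuations.}
Class $i$ has value $V_i(X)=|Y_i(X)|$. Its \emph{optimistic valuation} $V_i^*(w)$ of $w\in[0,1]^M$ is the maximum size of a fractional matching in which agents of $N_i$ have capacity $1$ and item $t$ has capacity $w_t$. The function $V_i^*$ is monotone and concave. For any $S\subseteq N_i$, every edge of class $i$ meets $S$ or an item with a neighbor in $N_i\setminus S$. Hence
\begin{equation}\label{eq:cover}
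V_i^*(w)\le |S|+\sum_{t:\,N_i(t)\not\subseteq S}w_t .
\end{equation}

\subsection{Definitions of Fairness}
We use the definitions of~\cite{HHIS,HJSSS}. Let $X$ be the output of a randomized algorithm.

\begin{definition}[Class Envy-Freeness]
The algorithm is $\alpha$-CEF if $\E[V_i(X)]\ge\alpha\,\E[V_i^*(Y_j(X))]$ for all inputs and all classes $i,j$.
\end{definition}

\begin{definition}[Class Proportionality]
Let $\prop_i=\max_{X'}\min_j V_i^*(Y_j(X'))$, where $X'$ ranges over fractional matchings. The algorithm is $\alpha$-CPROP if $\E[V_i(X)]\ge\alpha\,\prop_i$ for all inputs and all $i$.
\end{definition}

The average of the $k$ vectors $Y_j(X')$ is at most $\mathbf 1/k$, so concavity gives $\prop_i\le V_i^*(\mathbf 1/k)$.

\subsection{Definitions of Efficiency}
\begin{definition}[Non-Wastefulness and Welfare]
The algorithm is \emph{non-wasteful} if $X$ is always maximal. Let $\usw(X)=|X|$, and let $\OPT$ be the maximum size of a matching. The algorithm is $\alpha$-USW if $\E[\usw(X)]\ge\alpha\,\OPT$ for all inputs.
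\end{definition}

\subsection{Online Model}
The agents and classes are known. The item sequence is fixed in advance, and the algorithm does not know it or its length. When item $t$ arrives, $N(t)$ is revealed and the item is irrevocably matched or discarded. Compactness lets us remove vanishing errors, though it does not preserve running time.

\begin{proposition}\label{prop:limit}
Fix the agents, the classes, and target factors for any of CEF, CPROP and USW. Suppose that for each $\eta>0$, some non-wasteful algorithm meets the defining inequalities up to additive error $\eta$ on all inputs. Then some non-wasteful algorithm meets them exactly.
\end{proposition}

\section{Randomized Algorithms}\label{sec:alg}
Each agent $a$ draws an independent uniform \emph{rank} $r_a\in(0,1)$ at the start. Each item is then assigned by a \emph{schedule}, which is a finite list of \emph{calls} $(i,\theta)$. The call $(i,\theta)$ succeeds if class $i$ has a free agent of rank at most $\theta$ who likes the item. The first successful call assigns the item to the lowest-ranked such agent. If all calls fail, a \emph{fallback} step assigns the item to its lowest-ranked free neighbor in any class, if there is one. Every algorithm of this form is non-wasteful.

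Our schedules depend on the \emph{distribution} of the current matching. They never depend on the actual ranks.

\subsection{Any Number of Classes}
For $\alpha\in(0,\alpha^*]$, put
\[
\gamma=-\ln(1-\alpha)\le1,\qquad H(y)=\frac{1-e^{-y}}{\alpha}\quad(0\le y\le\gamma).
\]
Let $y_0\in(0,\gamma)$ be the unique root of $y_0+\alpha e^{y_0}=\gamma$, and define
\[
\Gamma(\alpha)=1-e^{y_0-1},\qquad \Gamma^*=\Gamma(\alpha^*).
\]
Given an accuracy $\eta\in(0,1)$, let $\eta_t=\frac{\eta}{t(t+1)}$, $L_t=\lceil n/\eta_t\rceil$ and $\Delta_t=6\sum_{s\le t}\eta_s\le6\eta$.

Algorithm~\ref{alg} keeps a \emph{ledger} $D_i$ for each class. The entry $D_i(y)$ estimates the expected number of its agents of rank at most $y$ who have been matched by calls. A class retires from the current item when its ledger puts more weight on high ranks than the distribution function $H$ allows.

To obtain the estimate $\hat p$, we replay the earlier schedules and the current partial schedule with fresh ranks, $\lceil (L_t/\eta_t)^2\ln(2kL_t/\eta_t)\rceil$ times. We take the smaller of the observed frequency and $\eta_t$.

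\begin{algorithm}[t]
\caption{\textsc{Ledger Ranking}$(\alpha,\eta)$}\label{alg}
\begin{algorithmic}[1]
\STATE Draw the ranks, and set $D_i\equiv0$ on $[0,\gamma]$ for every class $i$
\FOR{each arriving item $t$}
\STATE Start an empty schedule, and make each class $i$ active with $\theta_i=q_i=0$
\WHILE{some class is active}
\STATE Choose an active class $i$ with the least $q_i$
\STATE Increase $\theta_i$ by $\gamma/L_t$, and append the call $(i,\theta_i)$
\STATE Compute an estimate $\hat p$ of the probability that this call assigns $t$
\STATE Add $\hat p$ to $q_i$, and to $D_i(y)$ for all $y\in[\theta_i,\gamma]$
\IF{$\theta_i=\gamma$, or $D_i(z)+\Delta_t-\eta_t<H(z)D_i(\gamma)$ for some $z\in[0,\gamma]$}
\STATE Retire class $i$ for this item
\ENDIF
\ENDWHILE
\STATE Assign $t$ by this schedule, using the actual ranks
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{restate}{\ref{thm:main}}[Formal]
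For every $\alpha\in(0,1-1/e]$, there is a non-wasteful randomized algorithm for indivisible items that is $\alpha$-CEF, $\alpha$-CPROP and $\Gamma(\alpha)$-USW. For $\eps\in(0,1)$, Algorithm~\ref{alg} with $\eta=\eps\alpha/(20nk)$ attains $1-\eps$ times each factor, and it processes item $t$ with $\mathrm{poly}(n,t,1/(\eps\alpha))$ operations on real numbers.
\end{restate}

\begin{proof}[Proof Sketch]
Consider the agents of class $i$ who would be matched if their own rank were changed to $y$. An item with a neighbor in $N_i$ outside this set was assigned by the time class $i$ reached threshold $y$, provided the class had not retired. Until then, no class had gained noticeably more probability than class $i$. This bounds the expected cost of a cover in~\eqref{eq:cover}, and averaging over $y$ gives the factor $\alpha$. If the class retires, the retirement test shows that covers at lower thresholds are cheap enough to replace the missing ones.

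The same test keeps the ranks matched by calls stochastically below $H$, up to a small error. This limits their cost in the primal-dual analysis of welfare. Appendix~\ref{app:main} has the full proof.
\end{proof}

\subsection{Two Classes}
The CEF benchmark is the expectation of a concave function, so making the other class's bundle more variable can lower it. We exploit this by tossing one coin at the start and letting the winning class gain probability slightly faster.

\begin{restate}{\ref{thm:two}}[Formal]
There is an absolute constant $\beta>1-1/e$ such that, for $k=2$ and any number of agents, some non-wasteful randomized algorithm for indivisible items is $\beta$-CEF and $0.6$-CPROP.
\end{restate}

\begin{proof}[Proof Sketch]
Let the two speeds have ratio about $1+x$. The graph is the same under both outcomes of the coin, so a cover found under one outcome also bounds the envy under the other. Exchanging covers in this way gains $\Theta(x^2)$.

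The exchange is costly when one class exhausts its ranks and the other collects the remaining probability. The second class then has a surplus, and it repays the first by slowing down under the opposite outcome. A fixed point makes these repayments consistent. They also cost $\Theta(x^2)$, but with a smaller constant. Appendix~\ref{app:two} has the full proof.
\end{proof}

\section{An Improved CEF Upper Bound}\label{sec:cef}
The instance of~\cite{HJSSS} gives an upper-triangular graph to one of two classes. We give it to both, and choose the envious class afterwards.

\begin{restate}{\ref{thm:cef}}[Formal]
Even for $k=2$, every non-wasteful $\alpha$-CEF randomized algorithm for indivisible items has $\alpha\le 1-\frac{c\ln(1/c)}{1+c}<0.722$, where $c=0.28$.
\end{restate}

\begin{proof}[Proof Sketch]
Stop the triangular sequence when a $c$ fraction of its agents remain. Then send items liked by the remaining agents of a random class and by fresh agents of the other. Non-wastefulness gives the other class enough of them to serve all those remaining agents. See Appendix~\ref{app:cef}.
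\end{proof}

\section{Price of Fairness}\label{sec:pof}
With one class, CPROP coincides with USW, so no CPROP factor exceeds $1-1/e$~\cite{KVV}. We determine the welfare that is compatible with this factor.

\begin{restate}{\ref{thm:pof}}[Formal]
If a randomized algorithm for indivisible items is $(1-1/e)$-CPROP and $\Gamma$-USW for every number of classes, then $\Gamma\le\Gamma^*$. Non-wastefulness is not assumed.
\end{restate}

\begin{proof}[Proof Sketch]
Many triangular classes compete with one large class that likes every item of the first phase. Optimal proportionality forces the matching probabilities in the triangular classes. We interrupt this phase and send new items to the agents most likely to be matched already. The optimum gives the first phase to the large class and matches every item. See Appendix~\ref{app:pof}.
\end{proof}

\section{Discussion \& Open Problems}
Theorems~\ref{thm:main} and~\ref{thm:pof} determine the best welfare at optimal proportionality. They also show that adding $(1-1/e)$-CEF and non-wastefulness costs no further welfare.

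The best CEF factor remains open. It lies in $[1-1/e,\,0.722)$, and for two classes it is not the left endpoint. We have not optimized the margin in Theorem~\ref{thm:two} or made that algorithm efficient. Does a positive margin persist for arbitrarily many classes? We also do not claim that $\Gamma(\alpha)$ is optimal for $\alpha<1-1/e$. What is the exact trade-off for randomized algorithms in that range?

\begin{thebibliography}{9}
\bibitem{BCEZ} N.~Benabbou, M.~Chakraborty, E.~Elkind, and Y.~Zick. Fairness towards groups of agents in the allocation of indivisible items. In \emph{IJCAI}, 2019.
\bibitem{BM} A.~Bogomolnaia and H.~Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100(2):295--328, 2001.
\bibitem{BS} S.~Borst and M.~Springer. Beyond the half-approximation: Fair and efficient online class matching. arXiv:2605.23408, 2026.
\bibitem{DJK} N.~R. Devanur, K.~Jain, and R.~D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{SODA}, 2013.
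\bibitem{DSSX} J.~P. Dickerson, K.~A. Sankararaman, A.~Srinivasan, and P.~Xu. Allocation problems in ride-sharing platforms: Online matching with offline reusable resources. \emph{ACM Transactions on Economics and Computation}, 9(3), 2021.
\bibitem{HJSSS} M.~Hajiaghayi, S.~C. Jahan, M.~Sharifi, S.~Shin, and M.~Springer. Fairness and efficiency in online class matching. In \emph{NeurIPS}, 2024. arXiv:2410.19163.
\bibitem{HHIS} H.~Hosseini, Z.~Huang, A.~Igarashi, and N.~Shah. Class fairness in online matching. In \emph{AAAI}, 2023. arXiv:2203.03751.
\bibitem{KVV} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.
\end{thebibliography}

\appendix
\section{Omitted Proofs}
\subsection{Proofs from Section~\ref{sec:model}}
\begin{proof}[Proof of Proposition~\ref{prop:limit}]
An algorithm gives, for each finite item sequence, a distribution on its finitely many matchings. These distributions are consistent under taking prefixes. Conversely, every consistent family defines an online algorithm through conditional probabilities.

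There are countably many item sequences. Take algorithms whose errors tend to zero, and pass to a diagonal subsequence along which every distribution converges. Consistency, support on maximal matchings, and the required inequalities are linear conditions, so they hold in the limit.
\end{proof}

\subsection{Proofs from Section~\ref{sec:alg}}
We start with facts that hold for any schedules chosen independently of the ranks. Let $\pi_t(i,y)$ be the position of the first call $(i,\theta)$ with $\theta\ge y$ in the schedule of $t$, or $\infty$ if there is none. Order the \emph{keys} $\kappa_t(i,y)=(\pi_t(i,y),y)$ lexicographically. They increase with $y$. An agent $a\in N_i$ has key $\kappa_t(i,r_a)$, and item $t$ goes to its free neighbor with the least key.

Let $Z_t$ be the winning key, with $Z_t=(\infty,1)$ if $t$ is discarded. Let $Z_t^{-a}$ be the same quantity when agent $a$ is deleted and the schedules are kept. For a fixed class $i$, define
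\begin{align*}
A_t(y)&=\{a\in N_i:\ \kappa_s(i,y)<Z_s^{-a}\text{ for some }s\le t\text{ with }a\in N(s)\},\\
f_t(y)&=\E\,|A_t(y)\setminus A_{t-1}(y)|.
\end{align*}
The set $A_t(y)$ grows with $t$ and shrinks as $y$ increases.

\begin{lemma}\label{lem:rank}
\begin{enumerate}
\item[(a)] $Z_t\le Z_t^{-a}$ for all $a$ and $t$.
\item[(b)] Item $t$ goes to an agent of class $i$ with rank at most $y$ with probability $\int_0^y f_t$.
\item[(c)] If $N_i(t)\not\subseteq A_t(y)$ and $\pi_t(i,y)<\infty$, then one of the first $\pi_t(i,y)$ calls assigns $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every agent who is free in the run without $a$ is free in the full run. This follows by induction: if the full run selects an agent who is free in both runs, then the other run selects that agent too. Part (a) follows.

The two runs agree until $a$ is matched. So $a\in N_i$ is matched by time $t$ exactly when $a\in A_t(r_a)$. For fixed $y$, the event $a\in A_t(y)\setminus A_{t-1}(y)$ does not depend on $r_a$. Integrating over $r_a$ and summing over $a$ gives (b).

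For (c), take $a\in N_i(t)\setminus A_t(y)$. Then $Z_t\le Z_t^{-a}\le\kappa_t(i,y)$.
\end{proof}

Write $P_t(y)$ for the probability that a \emph{call} assigns $t$ to an agent of class $i$ with rank at most $y$. Write $J_t^j(y)$ for the probability that one of the first $\pi_t(i,y)$ calls assigns $t$ to class $j$.

\subsubsection{Any Number of Classes}\label{app:main}
A call $(i,\theta)$ assigns $t$ only if some agent has rank in $(\theta-\gamma/L_t,\theta]$. So its probability $p$ is at most $n/L_t\le\eta_t$. Call its estimate \emph{accurate} if $|\hat p-p|\le\eta_t/L_t$. Item $t$ needs at most $kL_t$ estimates. By Hoeffding's inequality, each is inaccurate with probability at most $\eta_t/(kL_t)$. Thus all estimates are accurate with probability at least $1-\eta$.

Until the final proof of this subsection, we condition on an outcome of the simulations in which all estimates are accurate. The schedules are then fixed, and the ranks remain independent and uniform.

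Fix class $i$. Let $\tau_t$ be its last threshold for item $t$, and let $D^t$ be its ledger after item $t$. Put $\hat P_t=D^t-D^{t-1}$. The quantity $P_t(y)$ counts the calls of class $i$ with threshold at most $y$, plus part of at most one further call. Therefore
\begin{equation}\label{eq:est}
\hat P_t(y)-\eta_t\le P_t(y)\le\hat P_t(y)+2\eta_t\qquad(0\le y\le\gamma).
\end{equation}

\begin{lemma}\label{lem:cal}
For every class $j$ and every $0<y\le\tau_t$, we have $J_t^j(y)\le P_t(y)+3\eta_t$.
\end{lemma}
\begin{proof}
When each of the first $\pi_t(i,y)$ calls is chosen, class $i$ is active and $q_i\le\hat P_t(y)$. If none of these calls belongs to $j$, there is nothing to prove. Otherwise, $q_j\le q_i$ when the last of them belonging to $j$ is chosen. The earlier calls of $j$ have total probability at most $q_j+\eta_t$, and this call adds at most $\eta_t$. So $J_t^j(y)\le\hat P_t(y)+2\eta_t$, and~\eqref{eq:est} finishes the proof.
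\end{proof}

\begin{lemma}\label{lem:ledger}
For all $t$ and all $y\in[0,\gamma]$,
\begin{equation}\label{eq:ledger}
D^t(y)+\Delta_t\ge H(y)D^t(\gamma).
\end{equation}
If $\tau_t<\gamma$, then $D^t(z)+\Delta_t-\eta_t<H(z)D^t(\gamma)$ for some $z\in(0,\tau_t)$.
\end{lemma}
\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. Just before the last call of class $i$ for item $t$, the ledger satisfies~\eqref{eq:ledger} with $\Delta_t-\eta_t$ in place of $\Delta_t$. If this is the first call of the class, that follows from the induction hypothesis. Otherwise it holds because the class has not retired. The last call adds at most $\eta_t$ to the right side, which proves~\eqref{eq:ledger}.

If $\tau_t<\gamma$, the retirement test supplies $z$, and $z>0$ because $H(0)=0$. Suppose that $z\ge\tau_t$. Then item $t$ added the same amount to the ledger at $z$ and at $\gamma$. Since $H(z)\le1$, the induction hypothesis gives $D^t(z)+\Delta_{t-1}\ge H(z)D^t(\gamma)$. This contradicts the choice of $z$.
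\end{proof}

\begin{lemma}[CEF and CPROP]\label{lem:fair}
Let $w=Y_j(X)$ for some class $j$, or let $w=\mathbf1/k$. Then $\E[V_i(X)]\ge\alpha\,\E[V_i^*(w)]-7\eta$.
\end{lemma}
\begin{proof}
Define
\[
W_t(y)=\E\Big[\min_{A_t(y)\subseteq S\subseteq N_i}\Big(|S|+\sum_{s\le t:\,N_i(s)\not\subseteq S}w_s\Big)\Big],
\qquad
\Phi_t(y)=\int_0^y e^{u-y}W_t(u)\,du .
\]
The function $W_t$ is nonincreasing. The ratio $\Phi_t(y)/(1-e^{-y})$ is its average over $[0,y]$ with weight $e^u$. Hence $\Phi_t(y)/H(y)$ is nonincreasing too. We prove by induction on $t$ that
\begin{equation}\label{eq:inv}
\Phi_t(y)\le D^t(y)+\Delta_t\qquad(0\le y\le\gamma).
\end{equation}
Both sides vanish for $t=0$.

First let $0<y\le\tau_t$. In each realization, take an optimal $S$ for time $t-1$ and add $A_t(y)\setminus A_{t-1}(y)$ to it. Item $t$ is then charged only if $N_i(t)\not\subseteq A_t(y)$. By Lemma~\ref{lem:rank}(c), its expected charge is at most $J_t^j(y)$ if $w=Y_j(X)$, and at most $\frac1k\sum_jJ_t^j(y)$ if $w=\mathbf1/k$. In both cases Lemma~\ref{lem:cal} gives
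\[
W_t(y)\le W_{t-1}(y)+f_t(y)+P_t(y)+3\eta_t .
\]
An agent of class $i$ with rank at most $\tau_t$ can receive $t$ only through a call. So $P_t(y)=\int_0^yf_t$ on $[0,\tau_t]$, and there $\int_0^ye^{u-y}(f_t(u)+P_t(u))\,du=P_t(y)$. With~\eqref{eq:est} and the induction hypothesis, we get
\begin{equation}\label{eq:low}
\Phi_t(y)\le\Phi_{t-1}(y)+\hat P_t(y)+5\eta_t\le D^t(y)+\Delta_t-\eta_t\qquad(y\le\tau_t).
\end{equation}

Now let $y>\tau_t$, and take $z$ from Lemma~\ref{lem:ledger}. By~\eqref{eq:low}, $\Phi_t(z)<H(z)D^t(\gamma)$. Using the monotonicity of $\Phi_t/H$ and then~\eqref{eq:ledger},
\[
\Phi_t(y)\le\frac{H(y)}{H(z)}\,\Phi_t(z)\le H(y)D^t(\gamma)\le D^t(y)+\Delta_t .
\]
This proves~\eqref{eq:inv}. Finally, $W_m(y)\ge\E[V_i^*(w)]$ for all $y$ by~\eqref{eq:cover}. Therefore
\[
\alpha\,\E[V_i^*(w)]\le\Phi_m(\gamma)\le D^m(\gamma)+6\eta\le\E[V_i(X)]+7\eta.\qedhere
\]
\end{proof}

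\begin{lemma}[USW]\label{lem:usw}
$\E[\usw(X)]\ge\Gamma(\alpha)\,\OPT-9k\eta$.
\end{lemma}
\begin{proof}
Write $\Gamma=\Gamma(\alpha)$. Let $g(y)=e^{y-1}$ for $y\ge y_0$ and $g(y)=0$ otherwise. Let $G(y)=\int_0^yg$, so that $G(1)=\Gamma$. Set $u_a=g(r_a)$ if agent $a$ is matched and $u_a=0$ otherwise. Set $v_t=\Gamma$ if a call assigns $t$, and $v_t=\Gamma-G(\theta)$ if $Z_t=(\infty,\theta)$. Thus $v_t$ is a nonnegative, nonincreasing function of $Z_t$, and it vanishes on discarded items.

Consider an edge $(a,t)$, and fix all ranks except $r_a$. If a call assigns $t$ in the run without $a$, then $v_t=\Gamma$ by Lemma~\ref{lem:rank}(a). Otherwise $Z_t^{-a}=(\infty,\theta)$ for some $\theta$. Then $v_t\ge\Gamma-G(\theta)$, and $a$ is matched whenever $r_a<\theta$, so $u_a$ has mean at least $G(\theta)$. In both cases $\E[u_a+v_t]\ge\Gamma$. Summing over a maximum matching gives
\begin{equation}\label{eq:dual}
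\Gamma\cdot\OPT\le\E\Big[\sum_au_a+\sum_tv_t\Big].
\end{equation}

A fallback match at rank $y$ contributes $g(y)+\Gamma-G(y)\le1$ to the right side. A match made by a call contributes $\Gamma+g(y)$. For class $i$, let $F=\sum_tP_t$. By~\eqref{eq:est} and~\eqref{eq:ledger},
\[
F(y)\ge D^m(y)-\eta\ge H(y)D^m(\gamma)-7\eta\ge H(y)F(\gamma)-9\eta .
\]
So $F(\gamma)-F(y)\le(1-H(y))F(\gamma)+9\eta$. The functions $F$ and $H$ are continuous, and $g$ is nondecreasing with values in $[0,1]$. Integrating over the superlevel sets of $g$ gives
\[
\int_0^\gamma g\,dF\le F(\gamma)\int_0^\gamma g\,dH+9\eta
=F(\gamma)\,\frac{\gamma-y_0}{e\alpha}+9\eta=(1-\Gamma)F(\gamma)+9\eta .
\]
Calls of class $i$ make $F(\gamma)$ matches in expectation, and these contribute at most $F(\gamma)+9\eta$. Hence the right side of~\eqref{eq:dual} is at most $\E[\usw(X)]+9k\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
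We now remove the conditioning. Every benchmark is at most $n$, so inaccurate estimates cost at most $n\eta$ in expectation. Lemmas~\ref{lem:fair} and~\ref{lem:usw} therefore hold unconditionally with additive error $10n\eta$. Since $\prop_i\le V_i^*(\mathbf1/k)$, Proposition~\ref{prop:limit} gives the exact factors.

For the stated choice of $\eta$, the error is $\eps\alpha/(2k)$. A class that likes no item needs no guarantee. Any other class has $V_i^*(\mathbf1/k)\ge1/k$, and hence $\E[V_i(X)]\ge\alpha/(2k)$. Its error is thus at most $\eps\,\E[V_i(X)]$. Likewise $\usw(X)\ge1$ whenever $\OPT>0$. So each guarantee shrinks by a factor no worse than $1/(1+\eps)\ge1-\eps$.

The numbers of calls and of replays are polynomial. Each ledger is a step function with polynomially many steps, and $H$ is continuous and increasing. So the retirement test needs only one comparison per step.
\end{proof}

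\subsubsection{Two Classes}\label{app:two}
Here $x>0$ is a small constant, and $O(\cdot)$ hides absolute constants. A class has one of two \emph{roles}, fast or slow, with nominal speeds $\bar s_\fast=\frac{1+x}{2+x}$ and $\bar s_\slow=\frac1{2+x}$. Put $K=3x/8$.

We first construct the weights with which covers will be averaged. The weight $\rho$ is for envy under the same outcome of the coin, and $\chi$ is for envy under the opposite outcome.

\begin{lemma}\label{lem:weights}
For every sufficiently small $x$, there are $\beta>\alpha^*$ and, for each role, piecewise continuous functions $\rho,\chi:[0,1]\to[0,1]$ with the following properties. Write $\lambda=\rho+\chi$, $R(y)=\int_y^1\rho$ and $C(y)=\int_y^1\chi$. For each role, at every point of $[0,1]$,
\begin{gather}
\bar s\,(1-\lambda)\ge(1-\bar s)R+\bar s\,C,\label{w1}\\
(\tfrac12+x)\,C\le K(1-\lambda+R)\le0.48x,\label{w2}\\
1-\lambda-C\ge0.49x,\qquad C\le x.\label{w3}
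\end{gather}
Moreover, $R_\fast(0)+C_\slow(0)\ge\beta$ and $R_\slow(0)+C_\fast(0)\ge\beta$.
\end{lemma}
\begin{proof}
For a rate $c=1+O(x)$, let $U$ solve $-U'=1-\max\{x/2,\,cU\}$ with $U(1)=0$, and put $h=-U'$. Without the term $x/2$, the solution would be $(1-e^{-c(1-y)})/c$. Moving left from $y=1$, these two solutions reach the value $x/(2c)$ after distances $\frac{x}{c(2-x)}$ and $-\frac1c\ln(1-\frac x2)$, respectively. From there they follow the same equation. The distances differ by $x^2/8+O(x^3)$, so
\[
U(0)=\varphi(c)-\frac{x^2}{8e}+O(x^3),\qquad\text{where }\varphi(c)=\frac{1-e^{-c}}{c}.
\]
Also $h\ge e^{-c}\ge1/3$ for small $x$.

Take $c_\fast=1/(1+x)$ and $c_\slow=1+x-x^2$, whose sum is $2+O(x^3)$. We have $\varphi(1)=\alpha^*$, $\varphi'(1)=2/e-1$ and $\varphi''(1)=2-5/e$. Hence
\begin{align*}
\bar U&:=\tfrac12\big(U_\fast(0)+U_\slow(0)\big)=\alpha^*+\Big(1-\frac{21}{8e}\Big)x^2+O(x^3),\\
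\mu&:=xU_\slow(0)+\tfrac12\big(U_\fast(0)-U_\slow(0)\big)=\Big(2-\frac3e\Big)x+O(x^2).
\end{align*}
In particular $0<\mu<0.9x$ for small $x$. Choose $y_1\le3\mu$ with $\int_0^{y_1}h_\fast=\mu$, and set
\[
\rho_\slow=(1-x)h_\slow,\qquad\chi_\slow=xh_\slow,\qquad
\rho_\fast=h_\fast\mathbf1_{y>y_1},\qquad\chi_\fast=(1-3x^2)h_\fast\mathbf1_{y\le y_1}.
\]
Then $R_\fast(0)+C_\slow(0)=\bar U$ and $R_\slow(0)+C_\fast(0)=\bar U-3x^2\mu$. Let $\beta$ be the latter number. Since $8e>21$, we have $\beta>\alpha^*$ for small $x$.

In both roles $C\le x$ and $1-\lambda+R\le2\alpha^*+O(x)$. As $2\alpha^*K=(0.474\ldots)x$, the upper bound in~\eqref{w2} holds. We check the remaining inequalities in three cases.

\emph{Slow role.} Here $R=(1-x)U$ and $C=xU$. So $1-\lambda\ge c_\slow U=(1+x)R+C$, which is~\eqref{w1}. The bound $1-\lambda+R\ge(2-x)U$ gives the lower bound in~\eqref{w2}. Also $1-\lambda-C\ge\max\{x/2,U\}-xU\ge(1-x)x/2$, which gives~\eqref{w3}.

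\emph{Fast role, $y>y_1$.} Here $C=0$ and $1-\lambda=\max\{x/2,\,c_\fast R\}$, so all three inequalities hold.

\emph{Fast role, $y\le y_1$.} Here $1-\lambda\ge c_\fast U+x^2\ge c_\fast(R+C)+x^2\ge c_\fast R+C$, which is~\eqref{w1}. Both $1-\lambda$ and $R$ equal $\alpha^*+O(x)$, which gives~\eqref{w3}. For small $x$ it also gives $K(1-\lambda+R)\ge0.47x\ge(\frac12+x)\mu\ge(\frac12+x)C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $x\le0.02$ small enough for Lemma~\ref{lem:weights}, and let $\eta$ be small.

\medskip\noindent\textbf{The algorithm.}
Choose a \emph{world} $\omega\in\{1,2\}$ uniformly. In world $\omega$, class $\omega$ is fast and the other class is slow. Write $\omega'$ for the other world, and $j$ for the class other than $i$. The nominal speeds satisfy $\bar s_{i,\omega}=\bar s_{j,\omega'}$. The algorithm tracks the distribution of the run in both worlds, and executes the run of the chosen world.

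Given speeds $s_1+s_2=1$, build the schedule of item $t$ as in Algorithm~\ref{alg} with $\gamma=1$, making three changes. Use exact probabilities, choose the active class with the least $q_i/s_i$ (class $1$ in a tie), and retire a class only at threshold $1$. The probabilities are over the ranks and the earlier random schedules of the world in question.

For $d_\omega\in[-K,K]$, put $s_{1,\omega}=\bar s_{1,\omega}+d_\omega$ and $s_{2,\omega}=1-s_{1,\omega}$. In world $\omega$ we use the speeds $s_{1,\omega}+\xi$ and $s_{2,\omega}-\xi$, with a fresh uniform $\xi\in[0,\eta_t]$. Let $b_{i,\omega}$ be the probability that $t$ is assigned by a call of class $i$ appended after class $j$ retired. Averaging over $\xi$ makes $b_{i,\omega}$ continuous in $d_\omega$. By Brouwer's theorem on $[-K,K]^2$, we can choose $(d_1,d_2)$ for this item so that
\begin{equation}\label{eq:fixed}
s_{i,\omega}=\bar s_{i,\omega}+K\,(b_{j,\omega'}-b_{i,\omega'})\qquad\text{for all }i,\omega .
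\end{equation}
All the $s_{i,\omega}$ lie in $[\frac12-x,\frac12+x]$.

\medskip\noindent\textbf{One schedule.}
Fix $t$, $i$ and $\omega$, write $s=s_{i,\omega}$, and condition on $\xi$. Let $y^*$ be the threshold of class $i$ at the first retirement. Each call has probability at most $\eta_t$. So $|q_i/s-q_j/(1-s)|=O(\eta_t)$ up to that retirement, and
\begin{equation}\label{eq:J}
J_t^j(y)\le\frac{1-s}{s}\,P_t(\min\{y,y^*\})+O(\eta_t),\qquad P_t(y^*)\le s+O(\eta_t).
\end{equation}
The mean of $P_t(1)-P_t(y^*)$ over $\xi$ is $b_{i,\omega}$.

Let $w_t$ be the probability that class $j$ receives $t$ in world $\omega'$. There, the calls up to the first retirement have total probability at most $1-b_{j,\omega'}$. Class $j$ gets an $s_{j,\omega'}$ share of it, up to $O(\eta_t)$. With~\eqref{eq:fixed}, this gives
\begin{equation}\label{eq:w}
w_t\le s_{j,\omega'}+s_{i,\omega'}b_{j,\omega'}+O(\eta_t)
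\le\bar s_{i,\omega}+Kb_{i,\omega}+(\tfrac12+x)\,b_{j,\omega'}+O(\eta_t).
\end{equation}

\medskip\noindent\textbf{CEF.}
Let $V_\omega$ and $B_\omega$ be the means of $V_i(X)$ and $V_i^*(Y_j(X))$ in world $\omega$. Concavity gives $B_{\omega'}\le V_i^*(w)$. Apply~\eqref{eq:cover} with the set $A_m(y)$ of world $\omega$, first to $Y_j(X)$ and then to the deterministic vector $w$. By Lemma~\ref{lem:rank}(c),
\begin{align*}
B_\omega&\le\sum_t\E_\xi\big[f_t(y)+J_t^j(y)\big],\\
B_{\omega'}&\le\sum_t\E_\xi\big[f_t(y)+w_t\big(P_t(y)+J_t^j(y)+\eta_t\big)\big].
\end{align*}
Here $f_t$, $P_t$ and $J_t^j$ are conditional on the value of $\xi$ for item $t$, and $P_t(y)=\int_0^yf_t$.

Integrate the first inequality against $\rho$ and the second against $\chi$, using the role of class $i$ in world $\omega$. Subtract the results from $V_\omega=\sum_t\E_\xi P_t(1)$. By~\eqref{eq:J} and Fubini's theorem,
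\begin{equation}\label{eq:surplus}
V_\omega-R(0)B_\omega-C(0)B_{\omega'}\ge\sum_t\E_\xi[\sigma_t]-O(\eta),
\end{equation}
where
\[
\sigma_t=\frac1s\int_0^{y^*}\big[s(1-\lambda)-(1-s)R-w_tC\big]\,dP_t+\int_{y^*}^1(1-\lambda-w_tC)\,dP_t .
\]
By~\eqref{w1}, \eqref{eq:fixed} and~\eqref{eq:w}, the bracket is at least
\[
K(b_{j,\omega'}-b_{i,\omega'})(1-\lambda+R)-\big(Kb_{i,\omega}+(\tfrac12+x)b_{j,\omega'}\big)C-O(\eta_t).
\]
By~\eqref{w2} and $C\le x$, this is at least $-0.48x\,b_{i,\omega'}-Kx\,b_{i,\omega}-O(\eta_t)$. The second integrand is at least $0.49x$ by~\eqref{w3}. Since $P_t(y^*)/s\le1+O(\eta_t)$ and $K\le0.01$, we obtain
\[
\E_\xi[\sigma_t]\ge0.48x\,(b_{i,\omega}-b_{i,\omega'})-O(\eta_t).
\]
These differences cancel when~\eqref{eq:surplus} is summed over the two worlds. The last assertion of Lemma~\ref{lem:weights} then gives $\sum_\omega V_\omega\ge\beta\sum_\omega B_\omega-O(\eta)$.

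\medskip\noindent\textbf{CPROP.}
Apply the same cover to $\mathbf1/2$. By~\eqref{eq:J} and $s\ge\frac12-x$,
\[
(1-2x)\,\prop_i\le\sum_t\E_\xi[f_t(y)+P_t(y)]+O(\eta).
\]
Integrating against $e^{y-1}$ gives $V_\omega\ge(1-2x)\alpha^*\prop_i-O(\eta)\ge0.6\,\prop_i-O(\eta)$. Proposition~\ref{prop:limit} removes the errors from both guarantees.
\end{proof}

\subsection{Proofs from Section~\ref{sec:cef}}\label{app:cef}
A guarantee that holds on every input also holds on average over a random input. A \emph{triangular group} consists of $\nu$ agents who are given hidden labels $1,\dots,\nu$ by a fresh uniform permutation. Within the group, the items of round $t$ are liked exactly by the agents with labels at least $t$.

\begin{lemma}\label{lem:tri}
Let $\ell_0$ be the expected fraction of the group that is matched initially. Let $z_t$ be the expected number of items it receives in round $t$. For each label at least $t$, the agent with that label is matched at the end of round $t$ with probability
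$\ell_t=\ell_0+\sum_{s\le t}\frac{z_s}{\nu-s+1}$.
\end{lemma}
\begin{proof}
Given the history through round $t$, the labels $t,\dots,\nu$ are uniformly distributed among the remaining agents. So these labels have a common matching probability $\ell_t$. Counting their matches gives $(\nu-t+1)\ell_t=(\nu-t+1)\ell_{t-1}+z_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cef}]
Let $\nu$ be a multiple of $25$, and let $T=(1-c)\nu$. Each of the two classes has a triangular group and $\nu$ spare agents. In each of the rounds $1,\dots,T$, one item arrives, common to both groups. Then a uniformly random class $i$ is chosen, and $j$ denotes the other. Finally $2c\nu$ items arrive. They are liked by the agents of class $i$ with labels above $T$ and by the spare agents of class $j$.

We first show that each of the first $T$ items is matched with probability $1-O(1/\nu)$. Count the matched agents with labels at least $t$ in both groups at the start of round $t$, and let $Q_t$ be this count divided by $\nu-t+1$. Item $t$ is discarded only if $Q_t=2$. We have
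\[
Q_{t+1}\le Q_t+\frac1{\nu-t+1}+\zeta_t,
\]
where $\zeta_t$ is the change caused by removing label $t$ from both groups. Given the history, $\zeta_t$ has mean zero, and $|\zeta_t|\le2/(c\nu)$. Hence $Q_t\le\ln(1/c)+\sum_{s<t}\zeta_s$, and the sum has variance $O(1/\nu)$. Since $\ln(1/c)<1.3$, Chebyshev's inequality gives the claim.

Averaging over $i$ and using Lemma~\ref{lem:tri}, we get
\[
\E[V_i(X)]\le\frac T2+c\nu\Big(1-\frac12\ln\frac1c\Big)+O(1).
\]
By non-wastefulness, class $j$ receives at least $c\nu$ of the final items. Class $i$ could match $c\nu$ of these to its labels above $T$. It could also match each round-$t$ item of class $j$ to its label $t$. So $\E[V_i^*(Y_j(X))]\ge T/2+c\nu-O(1)$. As $\nu\to\infty$, the ratio of the two bounds tends to $1-\frac{c\ln(1/c)}{1+c}=0.7215\ldots$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:pof}}\label{app:pof}
\begin{proof}[Proof of Theorem~\ref{thm:pof}]
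There are $k=\nu+1$ classes. Each of $\nu$ \emph{small} classes is a triangular group of $\nu$ agents, and the \emph{large} class has $k\nu$ agents. Let $\Lambda(u)=\min\{1,-\ln(1-u)\}$. This function is $e$-Lipschitz on $[0,1]$ and has integral $\alpha^*$.

\medskip\noindent\textbf{First input.}
There are $\nu$ rounds of $k$ items each. The items of round $t$ are liked by the large class and by the labels at least $t$ in every small class. Giving each class one item per round shows that $\prop_i=\nu$ for each small class.

Let $\ell_t$ be the probability in Lemma~\ref{lem:tri}, averaged over the small classes. On average they receive at most $1+1/\nu$ items per round, so $\ell_t\le\Lambda(t/\nu)+1/\nu$. CPROP requires $\sum_t\ell_t\ge\alpha^*\nu$, whereas $\sum_t\Lambda(t/\nu)\le\alpha^*\nu+1$. Thus the nonnegative gaps $\Lambda(t/\nu)+1/\nu-\ell_t$ sum to at most $2$.

Suppose that $\Lambda(t/\nu)-\ell_t=d>0$. Then $t\ge d\nu/e$. Since $\ell_t$ is nondecreasing, the preceding $\lfloor d\nu/(2e)\rfloor$ gaps are each at least $d/2$. Hence $d=O(\nu^{-1/2})$, and
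\begin{equation}\label{eq:profile}
\ell_t=\Lambda(t/\nu)+o(1)\quad\text{uniformly in }t.
\end{equation}

\medskip\noindent\textbf{Second input.}
Let $y_0+\alpha^*e^{y_0}=1$, $T=\lfloor\alpha^*\nu\rfloor$ and $T_0=\lfloor(1-e^{-y_0})\nu\rfloor$. Stop the first input after round $T$. Up to that point the algorithm cannot distinguish the two inputs. Then, for each label $t>T_0$, take the $\nu$ agents with label $t$, one from each small class. Make them a new triangular group, and send $\nu$ rounds of one item each, liked only within this group.

The expected fraction of this group that is matched initially is $\ell=\ell_{\min\{t,T\}}$. By~\eqref{eq:profile} and $\Lambda(\alpha^*)=1$, this equals $\Lambda(t/\nu)+o(1)$. By Lemma~\ref{lem:tri}, the expected number of new items that the group receives is at most
\[
\sum_{r=1}^{\nu}\min\{1-\ell,\ \Lambda(r/\nu)\}\le\nu(1-e^{\ell-1})+1 .
\]
So the expected number of discarded items is at least
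\[
\nu^2\int_{1-e^{-y_0}}^1e^{\Lambda(u)-1}\,du-o(\nu^2)=\frac{2-y_0}{e}\,\nu^2-o(\nu^2).
\]
The optimum gives the first $kT$ items to the large class and matches every new group perfectly. It matches all items, so $\OPT=(\alpha^*+e^{-y_0}+o(1))\nu^2$. The equation for $y_0$ gives
\[
\frac{2-y_0}{e}=e^{y_0-1}(\alpha^*+e^{-y_0}).
\]
Letting $\nu\to\infty$, we conclude that $\Gamma\le1-e^{y_0-1}=\Gamma^*$.
\end{proof}

\end{document}
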